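\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prob}{prob}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trel}{t_{\mathrm{rel}}}

\title{The Relaxation Time of Earth Mover's Population Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the resource-allocation model of Epperlein and Mare\v{c}ek, one population of agents follows another with probability proportional to $\psi^{\Delta}$, where $\Delta$ is their Wasserstein distance. We ask how long such a population remembers its past. For $N$ agents, $k+1$ equally spaced policies in $[0,1]$, and $\psi$ bounded away from zero, we determine the relaxation time of the population chain up to constant factors. For fixed $\psi\in(0,1)$, it has order $N^2/k^2$ if $k\le\sqrt N$, order $N^{4/3}/k^{2/3}$ if $\sqrt N\le k\le N$, and order $N^{2/3}$ if $k\ge N$. The proof uses a criterion for the spectral gap of monotone Markov chains that needs no explicit eigenfunction.
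\end{abstract}

\section{Introduction}

The demand for a shared resource depends on who is asking for it, and the mix of users changes over time. A model of this change comes with a time scale. That scale decides how long an unusual demand pattern persists, and how long a simulation must run before its averages mean anything.

Consider a road network whose operator broadcasts information about each route. Mare\v{c}ek, Shorten and Yu \cite{MSY} studied drivers whose levels of risk aversion are drawn afresh at every step. Epperlein and Mare\v{c}ek \cite{EM} made the change gradual by means of a Markov chain, in which a transition is penalised exponentially in the earth mover's distance between the two populations. They read the base $\psi$ of the exponential as an indication of how readily a single agent changes policy. They study convergence in distribution, and leave rates of convergence for future work.

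If agents redrew their policies independently at a fixed rate, the memory of the population would not depend on its size. We show that the earth mover's chain behaves differently. With fixed $\psi$ and equally spaced policies, its relaxation time always grows polynomially in the number $N$ of agents. The exponent depends on how finely risk aversion is discretised. It is $2$ for a fixed number of policies, and falls to $2/3$ once there are as many policies as agents. The choice of a grid is thus also a choice of time scale.

Section~\ref{sec:mod} describes the chain. Section~\ref{sec:mono} gives a general criterion for monotone chains, which we use in Section~\ref{sec:main} to find the order of the relaxation time. Section~\ref{sec:ill} illustrates the consequences for calibration and simulation. We discuss related work in Section~\ref{sec:rel} and end with open problems. Appendix~\ref{sec:app} proves the estimates on a single transition.

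\section{The Model}\label{sec:mod}

\subsection{Agents and their Policies}

In \cite{EM}, a central authority announces a smoothed cost and a smoothed volatility for each resource. An agent with policy $\omega$ weighs these by $\omega$ and $1-\omega$, and picks the resource with the least total. As in the examples of \cite{EM}, we take $N\ge1$ agents and the policies
\[
\Omega=\{0,1/k,2/k,\dots,1\},\qquad k\ge1 .
\]
A \emph{population} $\eta$ records how many agents hold each policy.

\subsection{Population Dynamics}

Moving one agent from $\omega$ to $\omega'$ costs $|\omega-\omega'|$. The Wasserstein distance $\Delta(\eta,\eta')$ is the least total cost of turning $\eta$ into $\eta'$. For $\psi\in(0,1)$, the population $\mu_t$ evolves by
\[
P(\eta,\eta')=\psi^{\Delta(\eta,\eta')}\Big/\sum_{\eta''}\psi^{\Delta(\eta,\eta'')} ,
\]
whatever the signals and costs are \cite[Appendix A.2]{EM}. Put
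\begin{equation}\label{eq:par}
n=\min(N,k),\quad b=\max(N,k),\quad \lambda=\frac{\log(1/\psi)}{k},\quad B=\lambda b .
\end{equation}
If $k\le N$, let $x_i$ be the number of agents with policy below $i/k$. If $k>N$, let $x_i$ be $k$ times the $i$-th smallest policy held. In both cases, the populations correspond bijectively to
\[
\X=\{x\in\Z^n: 0\le x_1\le\dots\le x_n\le b\}.
\]
The two classical formulas for transport on a line, by distribution functions and by quantiles, give $\Delta=\|x-y\|_1/k$. Hence the rows of $P$ are
\[
P_x(y)\propto e^{-\lambda\|x-y\|_1},\qquad y\in\X .
\]
The mean policy of the population is an affine function of $S(x)=\sum_i x_i$.

Let $Q(x,y)\propto e^{-\lambda\|x-y\|_1}$ be a law on $\X^2$, and let $\pi$ be its marginal. Then $P$ is reversible with respect to $\pi$, and $Q$ is the law of two consecutive stationary states $(X,Y)$. The function $e^{-\lambda\|\cdot\|_1}$ has a positive Fourier transform, so all eigenvalues of $P$ are positive. If $\theta\in(0,1)$ is the second largest, the \emph{relaxation time} is
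\begin{equation}\label{eq:trel}
\trel=\frac1{1-\theta}=\max_{h\text{ non-constant}}\frac{\var_\pi h}{\mathcal E(h)},
\qquad \mathcal E(h)=\tfrac12E_Q\bigl(h(Y)-h(X)\bigr)^2 .
\end{equation}

\section{Monotone Markov Chains}\label{sec:mono}

Vectors are ordered coordinatewise, and ``increasing'' is meant in the weak sense. We recall a special case of the FKG inequality.

\begin{theorem}[\cite{FKG}]\label{thm:fkg}
On a finite subset of $\Z^n$ closed under coordinatewise minima and maxima, let $\zeta(y)\propto\prod_i\zeta_i(y_i)$ with positive $\zeta_i$. Then any two increasing functions are non-negatively correlated under $\zeta$.
\end{theorem}

The next criterion uses a map $T$ that shifts states upwards. It says that a chain relaxes quickly if a few shifts carry one typical state above another, and if a shift is hard to detect after one transition. Write $\chi^2(p\|q)=\sum_y p(y)^2/q(y)-1$.

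\begin{theorem}\label{thm:shift}
Let $P$ be an irreducible reversible chain on a finite partially ordered set, with stationary law $\pi$. Let $T$ be an order-preserving map of this set with $Tx\ge x$. Let $X,X'$ be independent with law $\pi$. Assume that for some $A,J\ge1$ and $I\ge0$:
\begin{enumerate}
\item[(i)] $(Ph)\circ T\le P(h\circ T)$ for every increasing $h$;
\item[(ii)] $\prob(X\not\le T^jX')\le Ae^{-j/J}$ for all integers $j\ge0$;
\item[(iii)] $E\,\chi^2(P_{TX}\|P_X)\le I$.
\end{enumerate}
Let $f\ne0$ be increasing, with $Pf=\theta f$, $0<\theta<1$, and $\pi(f>0)\le1/2$. Then
\[
\frac1{1-\theta}\le C_A\,(J+J^2I),
\]
where $C_A$ depends only on $A$.
\end{theorem}

\begin{proof}
Put $\gamma=1-\theta$, $g_j=f_+\circ T^j$, and $m_j=E g_j(X)$. Norms are in $L^2(\pi)$. The $g_j$ are non-negative and increasing. Since $f$ has mean zero, $m_0>0$.

\underline{Step 1:} We bound the growth of $m_j$. Jensen's inequality gives $Pg_0\ge\theta g_0$. By (i) and induction, $Pg_j\ge\theta g_j$ for all $j$. Therefore
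\[
E\var_{P_X}(g_j)=\|g_j\|^2-\|Pg_j\|^2\le2\gamma\|g_j\|^2 .
\]
By Cauchy--Schwarz,
\[
\theta g_{j+1}(x)\le Pg_j(Tx)\le Pg_j(x)+\bigl(\chi^2(P_{Tx}\|P_x)\var_{P_x}(g_j)\bigr)^{1/2}.
\]
Averaging over $\pi$ and using Cauchy--Schwarz again gives
\begin{equation}\label{eq:growth}
m_{j+1}-m_j\le\gamma m_{j+1}+\sqrt{2\gamma I}\,\|g_j\| .
\end{equation}

\underline{Step 2:} We bound $\|g_j\|$ by the means. Let $\kappa=1/(4J)$ and $R=\max_j m_je^{-\kappa j}$, which is finite because $f$ is bounded. Let $r(x)$ be the least $i\ge0$ with $\prob(x\le T^iX')\ge1/2$. By (ii) and Markov's inequality, $\pi(r>i)\le2Ae^{-4\kappa i}$. Summing gives $Ee^{2\kappa r(X)}\le1+4A$.

On the event $x\le T^iX'$, we have $g_j(x)\le g_{j+i}(X')$. Thus
\[
g_j(x)\le2m_{j+r(x)}\le2Re^{\kappa j}e^{\kappa r(x)},
\qquad\text{so}\qquad \|g_j\|\le C_ARe^{\kappa j}.
\]
Now \eqref{eq:growth} yields $m_{j+1}-m_j\le\varepsilon\kappa Re^{\kappa j}$, where $\varepsilon=C_AJ(\gamma+\sqrt{\gamma I})$. Hence $m_j\le m_0+\varepsilon Re^{\kappa j}$.

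It suffices to bound $\varepsilon$ from below in terms of $A$. We may therefore assume $\varepsilon\le1/2$. Then $R\le m_0+R/2$, and so
\begin{equation}\label{eq:flat}
\|g_0\|\le C_Am_0,\qquad m_j\le(1+2\varepsilon e^{\kappa j})m_0 .
\end{equation}

\underline{Step 3:} We show that $m_j$ must grow. Always $g_j(X)\ge g_0(X)$, and $g_j(X)\ge g_0(X')$ when $X'\le T^jX$. Use the first bound where $g_0(X)>0$, and the second where $g_0(X)=0$. The latter event has probability at least $1/2$ and is independent of $X'$. Thus
\[
m_j\ge\tfrac32m_0-E[g_0(X');\,X'\not\le T^jX]\ge\tfrac32m_0-\|g_0\|\,(Ae^{-j/J})^{1/2}.
\]
Take $j=\lceil zJ\rceil$, with $z$ large in terms of $A$. Then $m_j\ge\frac54m_0$, and \eqref{eq:flat} forces $\varepsilon\ge\frac18e^{-(z+1)/4}$.
\end{proof}

\section{The Main Result}\label{sec:main}

Fix $\psi_0\in(0,1)$. The positive constants $c,C$ depend only on $\psi_0$ and may change from line to line. We write $F\asymp G$ for $cG\le F\le CG$.

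\begin{theorem}\label{thm:main}
For all $N,k\ge1$ and $\psi\in[\psi_0,1)$, the population chain on the policies $\{0,1/k,\dots,1\}$ satisfies
\[
\trel\asymp1+B^{4/3}n^{2/3}+B^2,
\]
where $n=\min(N,k)$ and $B=\max(1,N/k)\log(1/\psi)$. In particular, up to factors depending only on $\psi$, the relaxation time is
\[
\begin{cases}
N^2/k^2 & \text{if } k\le\sqrt N,\\
N^{4/3}/k^{2/3} & \text{if } \sqrt N\le k\le N,\\
N^{2/3} & \text{if } k\ge N.
\end{cases}
\]
\end{theorem}

Both bounds come from the displacement $D=Y-X$ in one stationary transition. We compare it with the following process. For $a>0$, let $D_0=D_{n+1}=0$, and let $(D_1,\dots,D_n)\in\Z^n$ have law proportional to
\begin{equation}\label{eq:D}
\exp\Bigl(-a\sum_{j=1}^{n+1}|d_j-d_{j-1}|-\lambda\sum_{i=1}^n|d_i|\Bigr).
\end{equation}
With $t_-=\max(-t,0)$, define
\begin{gather*}
W_i=\sum_{j=1}^{i}(D_j-D_{j-1})_-,\qquad V=W_{n+1}=\frac12\sum_{j=1}^{n+1}|D_j-D_{j-1}|,\\
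\ell=\max\bigl(1,(a/\lambda)^{2/3}\bigr),\qquad \rho=\sqrt n/a .
\end{gather*}

\begin{lemma}\label{lem:D}
Under \eqref{eq:D}, the following hold with absolute constants.
\begin{enumerate}
\item[(a)] $E|D_j-D_{j-1}|\le1/a$ and $E(D_j-D_{j-1})^2\le2/a^2$.
\item[(b)] $ED_i=0$ and $ED_i^2\le144/(\lambda\ell)^2$.
\item[(c)] If $a\le2$, then $\var\sum_i\phi_i(D_i)\le C\ell\sum_i\var\phi_i(D_i)$ for square-integrable $\phi_i$.
\item[(d)] $\prob(\max_{i\le n+1}|W_i-EW_i|>z\rho)\le Ce^{-cz}$ for $z\ge0$.
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{sec:app}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:par}, $n\le b$ and $\lambda n\le\log(1/\psi_0)$.

\underline{Step 1:} We write $Q$ as a conditioned product law. Set $X_0=Y_0=0$ and $X_{n+1}=Y_{n+1}=b$. For $1\le j\le n+1$, let
\[
U_j=\min(X_j-X_{j-1},\,Y_j-Y_{j-1}).
\]
With $D=Y-X$, we have $X_j-X_{j-1}=U_j+(D_j-D_{j-1})_-$, so
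\begin{equation}\label{eq:X}
X_i=U_1+\dots+U_i+W_i .
\end{equation}
This identifies $\X^2$ with the pairs $(D,U)\in\Z^n\times\Z_{\ge0}^{n+1}$ for which $L:=V+\sum_jU_j$ equals $b$.

Under a new law $\nu$, let $D$ follow \eqref{eq:D}. Independently, let the $U_j$ be i.i.d.\ with $\nu(U_j=u)=(1-q)q^u$, where $q=e^{-2a}$. The weight of $(D,U)$ is proportional to $q^Le^{-\lambda\|D\|_1}$. Hence $Q=\nu(\,\cdot\mid L=b)$ for every $a>0$.

Let $\bar u=E_\nu U_j=q/(1-q)\le1/(2a)$. By Lemma~\ref{lem:D}(a),
\[
(n+1)\bar u\le E_\nu L\le(n+1)/a .
\]
By continuity, we can choose $a$ so that $E_\nu L=b$. Then $a\le(n+1)/b\le2$, which implies $\bar u\asymp1/a$. Consequently, for some constant $c_0>0$,
\begin{equation}\label{eq:scales}
a\asymp\frac nb,\quad \rho\asymp\frac b{\sqrt n},\quad B^2\ell\asymp B^2+B^{4/3}n^{2/3},\quad b-E_\nu V=(n+1)\bar u\ge2c_0b .
\end{equation}

\underline{Step 2:} We remove the conditioning. Markov's inequality gives $\nu(V\le(1-c_0)b)\ge c_0$. By Lemma~\ref{lem:D}(d), the event
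\[
G=\{V\le(1-c_0)b,\ |V-E_\nu V|\le C\rho\}
\]
has $\nu(G)\ge c_0/2$ when $C$ is large. For $m\ge1$, the law of $\sum_jU_j$ satisfies
\[
\binom{m+n}{n}(1-q)^{n+1}q^m\ge\frac{c(1-q)}{\sqrt n}\exp\Bigl(-\frac{(1-q)(m-n\bar u)^2}{q(m+n)}\Bigr).
\]
Here we used Stirling's formula, and bounded the relative entropy of Bernoulli laws with parameters $n/(m+n)$ and $1-q$ by their $\chi^2$-divergence. On $G$, the value $m=b-V$ has $m\ge cn/a$ and $|m-n\bar u|\le C\rho$. Since $1-q\asymp a$ and $q\ge e^{-4}$, the exponent is bounded. Therefore
\[
\nu(G\cap\{L=b\})\ge c/\rho .
\]

Conversely, a log-concave law on $\Z$ with variance $v$ has no atom larger than $2/\sqrt{1+4v}$ \cite[Theorem 1.1]{BMM}. So a sum of at least half of the $U_j$ has no atom larger than $C/\rho$. With $n'=\lfloor(n+1)/2\rfloor$, this gives $\nu(L=b\mid D,U_1,\dots,U_{n'})\le C/\rho$. The two estimates imply
\begin{equation}\label{eq:compare}
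Q(G)\ge c,\qquad E_QF\le C\,E_\nu F\quad\text{for all }F=F(D,U_1,\dots,U_{n'})\ge0 .
\end{equation}

We deduce that $\pi$ is concentrated. For $|s|\le a$, the geometric law satisfies $\log E_\nu e^{s(U_j-\bar u)}\le Cs^2/a^2$. Doob's inequality with $s=\pm1/\rho$ gives
\[
\nu\bigl(\max_i|U_1+\dots+U_i-i\bar u|>z\rho\bigr)\le Ce^{-z}.
\]
By \eqref{eq:X}, Lemma~\ref{lem:D}(d) and \eqref{eq:compare}, the coordinates $X_1,\dots,X_{n'}$ all lie within $z\rho$ of deterministic values, except with $\pi$-probability $Ce^{-cz}$. The reflection $x\mapsto x^*$, where $x^*_i=b-x_{n+1-i}$, preserves $\pi$ and covers the other coordinates. Thus, for independent $X,X'$ with law $\pi$,
\begin{equation}\label{eq:conc}
\prob(\|X-X'\|_\infty>z\rho)\le Ce^{-cz}.
\end{equation}

\underline{Step 3:} We prove the lower bound with the test function $S$. Under $Q$ and given $D$, the vector $(U_1+\dots+U_i)_{i\le n}$ is uniform among the increasing sequences in $\{0,\dots,m\}$, where $m=b-V$. The sum of its entries has the Mann--Whitney distribution, with variance $nm(n+m+1)/12$ \cite{MW}. By \eqref{eq:X} and $Q(G)\ge c$,
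\begin{equation}\label{eq:varS}
\var_\pi S\ge E_Q\var_Q(S(X)\mid D)\ge cnb^2 .
\end{equation}
By \eqref{eq:compare} and Lemma~\ref{lem:D}(b),(c),
\[
\mathcal E(S)=\tfrac12E_Q\Bigl(\sum_iD_i\Bigr)^2\le C\var_\nu\sum_iD_i\le\frac{Cn}{\lambda^2\ell}.
\]
Hence
\begin{equation}\label{eq:ratio}
\trel\ge\var_\pi S/\mathcal E(S)\ge cB^2\ell .
\end{equation}
Since also $\trel\ge1$, the lower bound follows from \eqref{eq:scales}.

\underline{Step 4:} We find an eigenfunction to which Theorem~\ref{thm:shift} applies. If $x\le x'$, then $P_{x'}(y)/P_x(y)$ is increasing in $y$. By Theorem~\ref{thm:fkg}, $P$ therefore maps increasing functions to increasing functions.

The strictly increasing functions on $\X$ form a non-empty open set. So one of them, say $h$, has a non-zero projection $f$ on the eigenspace of $\theta$. All eigenvalues are positive, so $f=\lim_t\theta^{-t}(P^th-E_\pi h)$, and $f$ is increasing. This is a standard argument, cf.\ \cite{Nacu}.

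The reflection reverses the order and preserves $P$. Thus $x\mapsto-f(x^*)$ is another increasing eigenfunction for $\theta$. One of the two is positive with probability at most $1/2$.

\underline{Step 5:} We check (i)--(iii) for the shift
\[
(Tx)_i=\min(x_i+\delta,b),\qquad \delta=\lceil1/(\lambda n)\rceil .
\]
Note that $1\le\lambda n\delta\le C$. Since $y_i\le b$ on $\X$, the truncation at $b$ only changes the normalising constant:
\[
P_{Tx}(y)\propto e^{-\lambda\|x+\delta\one-y\|_1},\qquad y\in\X .
\]

For (i), let $\zeta$ have these same weights on $\{0\le y_1\le\dots\le y_n\le b+\delta\}$. Conditioned on the decreasing event $y_n\le b$, it becomes $P_{Tx}$. Conditioned on the increasing event $y_1\ge\delta$, it becomes the law of $Y+\delta\one$, where $Y$ has law $P_x$. For increasing $h$, apply Theorem~\ref{thm:fkg} to $\tilde h(y)=h(\min(y,b\one))$. We obtain
\[
Ph(Tx)\le E_\zeta\tilde h\le P(h\circ T)(x).
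\]

For (ii), $X\not\le T^jX'$ implies $\|X-X'\|_\infty>j\delta$. Also $\rho/\delta\le\rho\lambda n\le CB\sqrt n$. By \eqref{eq:conc}, we may take $A=C$ and $J=1+CB\sqrt n$.

For (iii), we have $P_{Tx}(y)/P_x(y)=e^{\Theta}/E_{P_x}e^{\Theta}$, where
\[
\Theta=\sum_{i=1}^n\lambda\bigl(|d_i|-|d_i-\delta|\bigr),\qquad d=y-x .
\]
Each summand has absolute value at most $\lambda\delta\le C/n$. So $|\Theta|\le C$, and $\chi^2(P_{Tx}\|P_x)\le C\var_{P_x}\Theta$. Since $\Theta$ depends only on the displacement, \eqref{eq:compare} and Lemma~\ref{lem:D}(c) give
\[
E\var_{P_X}\Theta\le E_Q(\Theta-E_\nu\Theta)^2\le C\var_\nu\Theta\le C\ell/n .
\]
We may thus take $I=C\min(1,\ell/n)$.

Theorem~\ref{thm:shift} now gives $\trel\le C(1+B\sqrt n+B^2\ell)$. Finally, $B\sqrt n\le1+B^{4/3}n^{2/3}$, and \eqref{eq:scales} completes the proof.
\end{proof}

\begin{remark}
The proof shows $\trel\asymp1+B^2\ell$, and $\ell$ can be read as the number of neighbouring coordinates that move together. For fixed $\psi$, it is bounded when $k\le\sqrt N$. It has order $N^{2/3}$ when $k\ge N$, which accounts for the fractional exponent.
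\end{remark}

\begin{remark}
From the worst initial population, the law of $\mu_t$ is at total variation distance at least $\theta^t/2$ from $\pi$ \cite[Chapter 12]{LP}. Taking marginals cannot increase this distance. So the same lower bound holds for the joint process of signal and population in \cite{EM}, relative to any of its stationary laws and for any costs. We claim no upper bound for that joint process.
\end{remark}

\section{An Illustration}\label{sec:ill}

Let us consider two practical questions: how to choose $\psi$, and how long to simulate. For a non-constant observable $h$ of the stationary chain, put
\[
\tau(h)=\sum_{t\ge0}\corr\bigl(h(\mu_0),h(\mu_t)\bigr).
\]
An average of $h$ over $t$ steps has variance asymptotic to $(2\tau(h)-1)\var_\pi h/t$.

For $k\le N$, the coordinate $x_i$ is itself a load. Suppose there are two resources, and the signal is held fixed so that an agent would be indifferent at a weight strictly between $(i-1)/k$ and $i/k$. Then $x_i$ agents use one resource, and the others use the other.

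\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] Along any sequence of parameters, $\trel$ stays bounded if and only if $\log(1/\psi)=O\bigl(\sqrt{\min(N,k)}/N\bigr)$.
\item[(b)] The mean policy has $\tau\asymp\trel$.
\item[(c)] If $k\le N$, then $\tau(x_i)\asymp\trel$ for at least $ck$ of the indices $i$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $\trel$ is bounded exactly when $B\sqrt n=N\log(1/\psi)/\sqrt n$ is bounded. This proves (a).

The spectral decomposition gives $1\le\tau(h)\le\trel$. For centred $h$, Cauchy--Schwarz gives
\[
\tau(h)\var_\pi h=\langle h,(1-P)^{-1}h\rangle_\pi\ge\cov_\pi(h,S)^2/\mathcal E(S).
\]
By \eqref{eq:ratio}, $\tau(h)\asymp\trel$ whenever $|\corr(h,S)|\ge c$. This proves (b).

For (c), use the identity $\sum_i\corr(X_i,S)\sd(X_i)=\sd(S)$. By \eqref{eq:conc}, $\sd(X_i)\le C\rho$, and by \eqref{eq:varS}, $\sd(S)\ge cn\rho$. So at least $cn$ of the correlations are at least $c$.
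\end{proof}

For example, take the four policies $\{0,1/3,2/3,1\}$ used in \cite{EM}, and fix $\psi$. Then the equivalent of one independent sample of the mean policy takes order $N^2$ steps. To keep the time scale bounded instead, one needs $1-\psi=O(1/N)$.

\section{Related Work}\label{sec:rel}

The closest work is \cite{EM}, which defines the chain and simulates it for $N=2$ and $N=20$. We know of no earlier estimate of its relaxation time as a function of $N$ and $k$. Nothing here depends on the convergence theorem of \cite{EM}.

The static combinatorics of the distance has been studied. Bourn and Willenbring \cite{BW} give a recursion for its generating function over pairs of histograms, which encodes the normalising constant of $Q$. Erickson \cite{Er} treats the distance by means of Young diagrams.

The set $\X$ is also the set of lattice paths in a rectangle. Wilson \cite{Wi} analysed local moves on these paths with an explicit eigenfunction. Caputo, Martinelli and Toninelli \cite{CMT} treated other monotone interface dynamics up to logarithmic factors. In our chain, all coordinates move at once, the stationary law is not uniform, and we have no explicit eigenfunction. Alternatively, $P$ is one half-step of the two-block Gibbs sampler for $Q$. The entropy contraction theorem of Ascolani, Lavenant and Zanella \cite{ALZ} for Gibbs samplers is stated in terms of the condition number of a strongly log-concave density on Euclidean space, and does not cover $Q$.

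Theorem~\ref{thm:shift} follows E.~Milman's principle \cite{Mi} that concentration implies a spectral gap under non-negative curvature. Assumption (i) plays the role of curvature. M\"unch \cite{Mu} proved a version for Markov chains, in which the bound on the Cheeger constant is proportional to the least transition probability. For our chain, that probability is at most $1/\binom{N+k}{k}$. Splitting a large shift into small ones and paying for each with a divergence is an idea behind dimension-free Harnack inequalities \cite{Wa} and shifted composition \cite{AC}. What monotonicity adds here is that the divergence need only be bounded on average under $\pi$. This lets us avoid any analysis of atypical populations.

Finally, for a random walk in a weak linear potential of strength $\lambda$, the height $\lambda^{-1/3}$ and correlation length $\lambda^{-2/3}$ are well known; see Hryniv and Velenik \cite{HV} and the survey \cite{IV}. Parts (b) and (c) of Lemma~\ref{lem:D} are versions of these facts. We prove them because we need uniformity in the step size $1/a$.

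\section{Conclusions and Future Work}

We have studied the memory of the Wasserstein population chain, for equally spaced policies and $\psi$ bounded away from zero. The contributions are:
\begin{itemize}
\item The order of its relaxation time for all numbers of agents and policies, with three regimes when $\psi$ is fixed.
\item The scaling of $\psi$ that keeps this time bounded, and observables that relax on the slowest scale.
\item A criterion for the spectral gap of monotone chains, whose quantitative inputs are averages under the stationary law.
\end{itemize}

Several questions remain. We expect the worst-case mixing time to be at most a logarithmic factor larger than $\trel$, but have not proved this. The substitution metric, the other distance proposed in \cite{EM}, ignores the order of the policies, so our proof does not extend to it. One may also ask how much of the slow fluctuation of the population reaches the loads when the signal responds to congestion.

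\begin{thebibliography}{99}
\bibitem{AC} J.~Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.
\bibitem{ALZ} F.~Ascolani, H.~Lavenant and G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
\bibitem{BMM} S.~Bobkov, A.~Marsiglietti and J.~Melbourne. Concentration functions and entropy bounds for discrete log-concave distributions. arXiv:2007.11030.
\bibitem{BW} R.~Bourn and J.~Willenbring. Expected value of the one-dimensional earth mover's distance. arXiv:1903.03673.
\bibitem{CMT} P.~Caputo, F.~Martinelli and F.~Toninelli. Mixing times of monotone surfaces and SOS interfaces: a mean curvature approach. arXiv:1101.4190.
\bibitem{EM} J.~Epperlein and J.~Mare\v{c}ek. Resource allocation with population dynamics. arXiv:1604.03458.
\bibitem{Er} W.~Erickson. Comparing weighted difference and earth mover's distance via Young diagrams. arXiv:2104.07273.
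\bibitem{FKG} C.~Fortuin, P.~Kasteleyn and J.~Ginibre. Correlation inequalities on some partially ordered sets. Comm. Math. Phys. 22 (1971).
\bibitem{HV} O.~Hryniv and Y.~Velenik. Universality of critical behaviour in a class of recurrent random walks. Probab. Theory Related Fields 130 (2004).
\bibitem{IV} D.~Ioffe and Y.~Velenik. Low-temperature interfaces: prewetting, layering, faceting and Ferrari--Spohn diffusions. arXiv:1611.00658.
\bibitem{LP} D.~Levin and Y.~Peres. Markov Chains and Mixing Times, 2nd ed. AMS, 2017.
\bibitem{MW} H.~Mann and D.~Whitney. On a test of whether one of two random variables is stochastically larger than the other. Ann. Math. Statist. 18 (1947).
\bibitem{MSY} J.~Mare\v{c}ek, R.~Shorten and J.~Y.~Yu. $r$-extreme signalling for congestion control. arXiv:1404.2458.
\bibitem{Mi} E.~Milman. On the role of convexity in isoperimetry, spectral gap and concentration. Invent. Math. 177 (2009).
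\bibitem{Mu} F.~M\"unch. Ollivier curvature, isoperimetry, concentration, and log-Sobolev inequality. arXiv:2309.06493.
\bibitem{Nacu} \c{S}.~Nacu. Glauber dynamics on the cycle is monotone. Probab. Theory Related Fields 127 (2003).
\bibitem{Wa} F.-Y.~Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. Probab. Theory Related Fields 109 (1997).
\bibitem{Wi} D.~B.~Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. Ann. Appl. Probab. 14 (2004).
\end{thebibliography}

\appendix
\section{The Displacement Process $D$}\label{sec:app}

We prove Lemma~\ref{lem:D}. Call a non-negative summable function on $\Z$ \emph{bell-shaped} if it is even and log-concave, with an interval as its support. Such functions are non-increasing in $|t|$, and the class is closed under products and convolutions. We repeatedly use one observation: reweighting a law by a non-increasing function of $|t|$ makes $|t|$ stochastically smaller.

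Let $\xi$ have law $w(t)\propto e^{-a|t|}$. Summing geometric series gives
\begin{gather*}
E|\xi|=\frac1{\sinh a}\le\frac1a,\qquad E\xi^2=\frac1{2\sinh^2(a/2)}\le\frac2{a^2},\\
Ee^{s\xi}=\Bigl(1-\frac{\sinh^2(s/2)}{\sinh^2(a/2)}\Bigr)^{-1}\le\Bigl(1-\frac{s^2}{a^2}\Bigr)^{-1}\qquad(|s|<a).
\end{gather*}
Let $\alpha_0$ be the indicator of $\{0\}$, and let $\alpha_i(t)=e^{-\lambda|t|}(w*\alpha_{i-1})(t)$. All $\alpha_i$ are bell-shaped. Under \eqref{eq:D}, $D$ is a Markov chain with
\begin{equation}\label{eq:pair}
\prob(D_{j-1}=t,\,D_j=t')\propto\alpha_{j-1}(t)\,w(t'-t)\,\alpha_{n+1-j}(t').
\end{equation}
For $1\le i\le n$, the law of $D_i$ is proportional to $\alpha_i\cdot(w*\alpha_{n-i})$. It is bell-shaped and positive everywhere.

\subsection{Moments: Parts (a) and (b)}

By \eqref{eq:pair}, $D_j-D_{j-1}$ has law proportional to $w\cdot(\alpha_{j-1}*\alpha_{n+1-j})$. So its absolute value is stochastically smaller than $|\xi|$, which proves (a).

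For (b), the mean is zero by symmetry. Let $v_i$ be the second moment of the law proportional to $\alpha_i$. Then $ED_i^2\le v_i$.

Let $Z$ have a bell-shaped law with second moment $v>0$. This law is a mixture of uniform laws on sets $\{-m,\dots,m\}$. Each of those satisfies $(E|Z|)^2\le\frac34EZ^2$, and by Jensen's inequality so does the mixture. Hence $\var|Z|\ge v/4$. With an independent copy $Z'$,
\[
\cov(Z^2,|Z|)\ge\tfrac12E\bigl||Z|-|Z'|\bigr|^3\ge\tfrac12(2\var|Z|)^{3/2}\ge\tfrac16v^{3/2}.
\]
Reweighting by $e^{-s|t|}$, with $s\ge0$, keeps the law bell-shaped, and $dv/ds=-\cov(Z^2,|Z|)$. So $v^{-1/2}$ grows at rate at least $1/12$. Therefore
\[
v_i^{-1/2}\ge(v_{i-1}+2/a^2)^{-1/2}+\lambda/12,\qquad v_0=0 .
\]
This gives $v_i\le144/\lambda^2$. Next, let $v_*=(12/(\lambda a^2))^{2/3}$. By convexity,
\[
(v_*+2/a^2)^{-1/2}\ge v_*^{-1/2}-v_*^{-3/2}/a^2=v_*^{-1/2}-\lambda/12 .
\]
So $v_i\le v_*$ by induction. Since $(\lambda\ell)^{-2}=\min(\lambda^{-2},(\lambda a^2)^{-2/3})$, this proves (b).

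\subsection{Decay of Correlations: Part (c)}

Fix $1\le i<n$, and let $p$ be the law of $D_i$. Its mode is $0$, so (b) and Chebyshev's inequality give $1/p(0)\le C(1+1/(\lambda\ell))$. Since $a\le2$ and $a^2/\lambda^2\le\ell^3$,
\begin{equation}\label{eq:p0}
a^2/p(0)^2\le C\ell .
\end{equation}
Write $\bar p(t)=\sum_{t'\ge t}p(t')$. By log-concavity, $\bar p(t)/p(t)$ is non-increasing, and hence at most $1/p(0)$ for $t\ge0$. For bounded $\phi$ and $g=|\phi-\phi(0)|$, summation by parts gives
\begin{align*}
\sum_{t\ge1}p(t)g(t)^2&=\sum_{t\ge1}\bar p(t)\bigl(g(t)^2-g(t-1)^2\bigr)\\
&\le\frac2{p(0)}\sum_{t\ge1}p(t)g(t)|\phi(t)-\phi(t-1)| .
\end{align*}
Apply Cauchy--Schwarz, and treat negative $t$ in the same way. This yields the Hardy inequality
\begin{equation}\label{eq:hardy}
\var\phi(D_i)\le\frac4{p(0)^2}\sum_{t\ne0}p(t)\bigl(\phi(t)-\phi(t-\sgn t)\bigr)^2 .
\end{equation}

Now take $\phi(t)=E[h(D_{i+1})\mid D_i=t]$ with $h$ bounded. By \eqref{eq:pair}, the transition laws from $t\pm1$ and from $t$ have a ratio between $e^{-2a}$ and $e^{2a}$. Thus
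\[
(\phi(t\pm1)-\phi(t))^2\le Ca^2\var(h(D_{i+1})\mid D_i=t).
\]
With \eqref{eq:p0} and \eqref{eq:hardy}, this gives
\[
\var\phi(D_i)\le C\ell\,\bigl(\var h(D_{i+1})-\var\phi(D_i)\bigr).
\]
So one step of conditional expectation contracts standard deviations by a factor $1-c/\ell$. This extends to square-integrable $h$ by approximation. By the Markov property,
\[
|\cov(\phi_i(D_i),\phi_j(D_j))|\le(1-c/\ell)^{|i-j|}\sd\phi_i(D_i)\,\sd\phi_j(D_j).
\]
Summing over $i$ and $j$ proves (c).

\subsection{Concentration: Part (d)}

For $1\le i\le n$, let $R_i(t)=E[V-W_i\mid D_i=t]$. We first show that $R_i$ is $1$-Lipschitz.

Consider the transition laws in \eqref{eq:pair} for $j\le n$. Since $w$ is log-concave, the law from $t+1$ dominates the law from $t$ in likelihood ratio. Since $\alpha_{n+1-j}$ is log-concave, it is dominated by the law from $t$ shifted up by one. Hence the quantile coupling keeps two copies started at $t$ and $t+1$ at a difference of $1$ until they meet, and together afterwards. They meet by index $n+1$. Their increments therefore differ at exactly one step, and there by one. This proves the claim.

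Consider the martingale $M_i=E[V\mid D_1,\dots,D_i]=W_i+R_i(D_i)$, with $M_0=EV$ and $M_n=V$. Given the past, $M_j$ is a $2$-Lipschitz function of $D_j$. By (a),
\[
\var V\le4\sum_{j=1}^nE(D_j-D_{j-1})^2\le8n/a^2 .
\]
This holds for every $a>0$. Reweighting \eqref{eq:D} by $e^{sV}$ replaces $a$ by $a-s/2$. So $\log Ee^{sV}$ has second derivative at most $32\rho^2$ for $|s|\le a$. In particular, $Ee^{\pm(V-EV)/\rho}\le e^{16}$. Doob's inequality gives
\begin{equation}\label{eq:M}
\prob\bigl(\max_i|M_i-EV|>z\rho\bigr)\le Ce^{-z}.
\end{equation}

By \eqref{eq:pair}, given $D_{j-1}=t$, the variable $|D_j|$ is stochastically smaller than $|t+\xi|$. With $s=1/(2\rho)$, we have $Ee^{s\xi}\le(1-\frac1{4n})^{-1}$. Hence $(1-\frac1{4n})^j\cosh(sD_j)$ is a non-negative supermartingale, and
\begin{equation}\label{eq:maxD}
\prob\bigl(\max_i|D_i|>z\rho\bigr)\le Ce^{-z/2}.
\end{equation}
In particular, $E|D_i|\le C\rho$. For $i\le n$, the Lipschitz bound on $R_i$ gives
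\[
|W_i-EW_i|\le|M_i-EV|+|D_i|+E|D_i| ,
\]
while $W_{n+1}=M_n$. Together with \eqref{eq:M} and \eqref{eq:maxD}, this proves (d). \qed

\end{document}
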